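\documentclass[11pt,a4paper]{article}
\usepackage{palatino,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sg}{\mathfrak{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A folk theorem for Smale's memory strategies\\ in generic games with many players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract : }
In Smale's approach to repeated games the players remember only the vector of average payoffs. We study this approach in finite games with $N$ players, each having between $2$ and $m$ actions. Actions may be randomised, and an equilibrium has to work from every initial state and under vanishing errors in reading the average. In almost every game with $N\geq 12m$, each feasible, strictly individually rational payoff that strictly dominates the payoff of some mixed profile is the limit payoff of such an equilibrium. With correlated actions and $N\geq 12m^2$, it is enough to strictly dominate some feasible payoff. The construction also deters coalitions with up to a constant times $\log N$ members, provided that each coalition can be punished by a bounded number of lotteries, compatibly with the coalitions containing it. For fixed $m$ the order $\log N$ is optimal. Compatibility cannot be dropped: for every $N\geq3$ there is an open set of games with a $\beta$-core payoff that cannot be protected in this sense even against pairs. Hence Aumann's $\beta$-core theorem does not carry over to this setting.

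\section{Introduction}

By a theorem of R. Aumann \cite{aumann59,aumann61}, every payoff in the $\beta$-core of a finite game is the payoff of a strong equilibrium of the repeated game. His strategies use the whole history of play. S. Smale \cite{smale} showed that cooperation in the prisoner's dilemma (PD) can be sustained by players who remember nothing but the vector of average payoffs,
\begin{equation}\label{average}
\bar x_{t+1}=\frac{t\bar x_t+u(a_{t+1})}{t+1}.
\end{equation}
S. Plaskacz and J. Zwierzchowska \cite{pz} extended this to every payoff $v$ in the $\beta$-core of PD other than its two end points. Under their strategies $\bar x_t\to v$ from every initial point, and a deviating player $i$ gets $\limsup \bar x^i_t\leq v_i$. We ask how much of the folk theorem and of Aumann's theorem survives this restriction on memory in a general game.

In a dilemma, joint defection punishes everybody. In a general game the punishment of one player may reward another, so the players have to know whom to punish. A high average payoff is no proof of guilt, because a deviator can raise the payoffs of others.

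Let there be $N$ players, each with between $2$ and $m$ actions. We allow randomised actions. We require the strategies to work from every initial state, and also when $\bar x_t$ is read with an error tending to zero. The main result is Theorem \ref{main}. Together with the examples of Section \ref{negative} it gives the following picture.
\begin{enumerate}
\item \emph{The folk theorem holds in almost every game with many players.} Let $v$ be feasible and strictly individually rational, and let it strictly dominate the payoff of some mixed profile. If $N\geq12m$, there are memory strategies and $c>0$ such that $\bar x_t\to v$ when nobody deviates, and
\[
\limsup_{t\to\infty}\big(\bar x^i_t+c\,|\bar x_t-v|\big)\leq v_i
\]
whatever player $i$ does. With correlated actions and $N\geq12m^2$, it suffices that $v$ strictly dominates some feasible payoff (Corollary \ref{folk}). For three players who mix independently the statement fails on an open set of games (Proposition \ref{three}).

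\item \emph{Coalitions can be deterred up to a size of order $\log N$.} Suppose that every coalition with at most $k$ members has a punishment, and that these are compatible in the sense of Definition \ref{enforce} with $n=1$. If $k\leq\log_{4m}(N/3)$, then in almost every game independent memory strategies deter all these coalitions. If $\max\{2,\log_m(4N+4)\}\leq k\leq N-2$, this fails on an open set of games (Theorem \ref{size}).

\item \emph{Membership of the $\beta$-core is not enough.} For every $N\geq3$ there is an open set of games with a $\beta$-core payoff that cannot be protected against coalitions of at most two players (Theorem \ref{pairs}). This example, like the three-player one, makes use of the reading errors.
\end{enumerate}

The positive result rests on a count of dimensions. The average payoff is a point of $\R^N$, while a small coalition facing a few fixed lotteries can move it in only a few directions. In a generic game these directions are linearly independent. So the average reveals who deviated, provided that the players never use many lotteries together outside a thin cone in which nobody gains. The main work is to show that a deviator cannot keep a false accusation alive.

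As far as we know, earlier equilibria of Smale's type for more than two players concern special games. K. Behrstock, M. Bena\"{\i}m and M. Hirsch \cite{bbh} treat dilemmas on networks, and E. Akin, Plaskacz and Zwierzchowska \cite{apz} treat the symmetric $N$-person dilemma. T. Kufel, Plaskacz and Zwierzchowska \cite{kpz} construct strong $\varepsilon$-equilibria in some three-player games, as a partial answer to a question of Smale. For the two-player PD, Akin \cite{akin} proved a folk theorem; the inequality displayed above implies the analogue of his protection condition. With full memory, A. Rubinstein \cite{rubinstein} showed that strong equilibrium payoffs for the limit of means are not lost by requiring equilibrium after every history.

Several of our tools are borrowed. We use Blackwell's rule for approaching a convex set \cite{blackwell}, and a passage to continuous time in the manner of \cite{bhs}. Telling deviators apart by a rank condition is an idea of D. Fudenberg, D. Levine and E. Maskin \cite{flm}, who apply it to the signal of a single stage. Our way of decoding the average is the argument for uniqueness of sparse representations, see \cite{de}.

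\section{Memory strategies and enforceable payoffs}

The set of players is $\mathcal N=\{1,\dots,N\}$. Player $i$ has an action set $A_i$ with $2\leq|A_i|\leq m$, and $A=\prod_iA_i$. The payoff map $u:A\to\R^N$ is extended linearly to $\R^A$, and $\Sg=\conv u(A)$ is the set of feasible payoffs. For a coalition $L$ we write $-L=\mathcal N\setminus L$, and we use $A_L$, $a_L$, $\mu_L$ for products, restrictions and marginals. The game is \emph{generic} if the numbers $u_i(a)$ are algebraically independent over $\mathbb Q$. Lebesgue almost every game is generic.

We treat two models together. In the \emph{independent model}, $\cM$ is the set of product distributions on $A$. In the \emph{correlated model}, which matches the correlated strategies in the definition of the $\beta$-core, $\cM$ is the set $\Delta(A)$ of all distributions. Elements of $\cM$ are called \emph{lotteries}. A \emph{memory profile} is a Borel map $s:\Sg\to\cM$. In the independent model it is just a list of individual mixed memory strategies.

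An \emph{$L$-play} of $s$ starts at an arbitrary time $t_0\geq1$ from an arbitrary point $\bar x_{t_0}\in\Sg$. Before stage $t+1$ the players obtain a common reading $\hat x_t\in\Sg$ of the average. An action profile is drawn from $s(\hat x_t)$ and each player learns his component. The players outside $L$ play their components. The members of $L$ choose their actions jointly, in any way depending on their components, on the whole past and on their own randomisation. The average is then updated by (\ref{average}). The readings are arbitrary, subject to $\hat x_t-\bar x_t\to0$ almost surely. The play is \emph{exact} if $\hat x_t=\bar x_t$ for all $t$.

Let $Q_L(\mu)$ be the convex hull of the images of $\mu$ under the maps $a\mapsto(\phi(a_L),a_{-L})$, where $\phi:A_L\to A_L$. Put
\[
P_L(\mu)=u(Q_L(\mu)),\qquad V_L(\mu)=\operatorname{span}Q_L(\mu).
\]
These sets increase with $L$, and $Q_\emptyset(\mu)=\{\mu\}$. In an $L$-play the conditional law $p_t$ of $a_{t+1}$, given the past and the reading, belongs to $Q_L(s(\hat x_t))$. By the law of large numbers for bounded martingale differences,
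\begin{equation}\label{lln}
\bar x_t-\frac1t\sum_{i=t_0}^{t-1}u(p_i)\to0\qquad\mbox{almost surely.}
\end{equation}

Fix $k\geq1$. Let $\cK$ be the family of coalitions with at most $k$ members, including $\emptyset$. For $L\in\cK$ we have $\dim V_L(\mu)\leq d$, where
\[
d=m^k\ \mbox{ in the independent model},\qquad d=m^{2k}\ \mbox{ in the correlated model}.
\]

\begin{Definition}
A memory profile \emph{$k$-sustains} $v\in\Sg$ if
\begin{enumerate}
\item in every $\emptyset$-play, $\bar x_t\to v$ almost surely;
\item for every nonempty $L\in\cK$ and every $L$-play, almost surely some $i\in L$ has $\liminf\bar x^i_t\leq v_i$.
\end{enumerate}
\end{Definition}

Our negative results concern this weak requirement. The positive result gives more.

A lottery $\mu$ \emph{punishes} $L$ if every $z\in P_L(\mu)$ has $z_i<v_i$ for some $i\in L$. The payoff $v$ is \emph{strictly individually rational} if every single player is punished by some lottery. It lies in the \emph{strict $\beta$-core} if it is Pareto optimal and every proper nonempty coalition is punished by some lottery. For PD this is the set of payoffs considered in \cite{pz}.

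By the minimax theorem, $\mu$ punishes $L$ if and only if there is a probability vector $\lambda^L\in\R^N$ supported in $L$ such that $\lambda^L\cdot(z-v)<0$ on $P_L(\mu)$. A choice of one probability vector $\lambda^L$ supported in $L$ for each nonempty $L\in\cK$ is called a system of \emph{weights}. A coalition can imitate any of its subcoalitions, so we put
\[
\Xi_K=\conv\{\lambda^L:\ K\subset L\in\cK,\ L\neq\emptyset\}\qquad(K\in\cK).
\]

\begin{Definition}\label{enforce}
A payoff $v\in\Sg$ is \emph{$(k,n)$-enforceable} with the weights $(\lambda^L)$ if for every $K\in\cK$ there is a set $\cT_K$ of at most $n$ lotteries such that
\begin{equation}\label{threat}
\forall_{\xi\in\Xi_K}\quad\exists_{\mu\in\cT_K}\quad\forall_{z\in P_K(\mu)}\qquad\xi\cdot(z-v)<0 .
\end{equation}
\end{Definition}

The set $\Xi_\emptyset$ consists of all probability vectors. So for $K=\emptyset$ condition (\ref{threat}) says, by the minimax theorem, that $v$ \emph{strictly dominates} some point of $\conv u(\cT_\emptyset)$, that is, exceeds it in every coordinate. For $k=1$ the remaining conditions amount to strict individual rationality. If one lottery punishes all nonempty coalitions in $\cK$, then $v$ is $(k,1)$-enforceable.

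Up to the strictness of the inequality and the bound $n$, condition (\ref{threat}) is necessary for the guarantee that we are going to prove.

\begin{Proposition}\label{necessary}
Suppose that a memory profile gives $\limsup\lambda^L\cdot(\bar x_t-v)\leq0$ almost surely in every exact $L$-play, for all nonempty $L\in\cK$. Then
\begin{equation}\label{weak}
\min_{\mu\in\cM}\ \max_{z\in P_K(\mu)}\xi\cdot(z-v)\leq0\qquad\mbox{for all }K\in\cK,\ \xi\in\Xi_K .
\end{equation}
\end{Proposition}

\begin{proof}
Suppose that the left side equals $\delta>0$ for some $K$ and $\xi$. Let $K$ maximise $\xi\cdot u(p_t)$ at every stage. By (\ref{lln}), $\liminf\xi\cdot(\bar x_t-v)\geq\delta$. But this play is an $L$-play for every $L\supset K$, and $\xi$ is a convex combination of the corresponding vectors $\lambda^L$. This contradicts the assumption.
\end{proof}

\section{Some properties of limit paths and records of play}

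Fix $v\in\Sg$ and define the linear map $g:\R^A\to\R^N$ by $g(q)=\sum_aq(a)(u(a)-v)$.

Suppose that to each lottery $\mu$ of a finite set there is assigned a closed cone $O_\mu\subset\R^N$, not necessarily convex, and that $s(x)=\mu$ only if $x-v\in O_\mu$. We say that $\mu$ is \emph{permitted} at the points of $O_\mu$.

\begin{Definition}
An \emph{$L$-path} is a function $X=\sum_\mu g(r_\mu)$ on $[0,1]$, where the functions $r_\mu:[0,1]\to\R^A$ are Lipschitz, $r_\mu(0)=0$, and for almost every $\tau$
\[
\dot r_\mu=\alpha_\mu q_\mu,\qquad q_\mu\in Q_L(\mu),\qquad\alpha_\mu\geq0,\qquad\sum_\mu\alpha_\mu=1,
\]
with $\alpha_\mu(\tau)=0$ unless $\mu$ is permitted at $X(\tau)$.
\end{Definition}

\begin{Lemma}\label{paths}
In every $L$-play, almost surely each limit point of $\bar x_t-v$ equals $X(1)$ for some $L$-path $X$.
\end{Lemma}

\begin{proof}
Fix a realisation for which (\ref{lln}) holds and the reading errors vanish. Take times $t\to\infty$ along which $\bar x_t-v\to y$, and put
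\[
r^t_\mu(\tau)=\int_0^\tau\mathbf 1\{s(\hat x_{\lfloor\sigma t\rfloor})=\mu\}\,p_{\lfloor\sigma t\rfloor}\,d\sigma ,
\]
the integrand being zero for $\sigma t<t_0$. These functions have a common Lipschitz constant, so along a subsequence they converge uniformly to functions $r_\mu$. The increments of $r_\mu$ lie in the closed convex cone $\R_+Q_L(\mu)$, and $\sum_\mu r_\mu(\tau)$ has total mass $\tau$. By (\ref{lln}), both $\bar x_{\lfloor\sigma t\rfloor}-v$ and $\hat x_{\lfloor\sigma t\rfloor}-v$ tend to $X(\sigma)/\sigma$, locally uniformly on $(0,1]$. Hence $X(1)=y$. If $\tau>0$ and $X(\tau)\notin O_\mu$, then for large $t$ the integrand vanishes on a fixed neighbourhood of $\tau$, so $r_\mu$ is constant there.
\end{proof}

The next lemma lets us erase the deviations of some players by a linear map. For $H\subset\mathcal N$, the \emph{$H$-sections} of a lottery $\mu$ are the following vectors in $\R^{A_{-H}}$: the single vector $\mu_{-H}$ in the independent model, and the vectors $\mu(a,\cdot)$, $a\in A_H$, in the correlated model. In both cases
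\begin{equation}\label{tensor}
V_H(\mu)\subset\R^{A_H}\otimes\operatorname{span}\{\mbox{$H$-sections of }\mu\}.
\end{equation}
We call $\mu$ \emph{rich} if its $H$-sections are linearly independent whenever $|H|\leq3k$. In the independent model every lottery is rich.

\begin{Lemma}\label{erase}
Let $\mu$ be rich, $K\subset H$ and $|H|\leq3k$. There is a linear map $\Pi_K$ on $V_H(\mu)$ which is the identity on $V_K(\mu)$ and maps $Q_J(\mu)$ into $Q_{J\cap K}(\mu)$ for every $J\subset H$. In particular, $V_J(\mu)\cap V_K(\mu)=V_{J\cap K}(\mu)$.
\end{Lemma}

\begin{proof}
In the independent model take $\Pi_Kq=q_K\otimes\mu_{-K}$.

In the correlated model the vectors $f(b,a)=\delta_b\otimes\mu(a,\cdot)$, $a,b\in A_H$, are linearly independent. The image of $\mu$ under a map $\phi:A_H\to A_H$ is $\sum_af(\phi(a),a)$. Fix $a^0\in A_{H\setminus K}$ and put
\[
\Pi_Kf(b,a)=\sum_{a'\in A_{H\setminus K}}f\big((b_K,a'),(a_K,a')\big)\quad\mbox{if }a_{H\setminus K}=a^0,
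\]
and $\Pi_Kf(b,a)=0$ otherwise. Then the image of $\mu$ under $\phi$ is sent to its image under $\phi'(a)=(\phi(a_K,a^0)_K,\,a_{H\setminus K})$. If $\phi$ reads and changes only coordinates in $J$, then $\phi'$ reads and changes only coordinates in $J\cap K$. If moreover $J=K$, then $\phi'=\phi$.

For the last assertion, apply $\Pi_K$ to an element of $V_J(\mu)\cap V_K(\mu)$.
\end{proof}

Now consider a family $\cT$ of lotteries, divided into groups $\cT_K$, $K\in\cK$, of at most $n$ members each. A \emph{record} is a list $\rho=(\rho_\mu)_{\mu\in\cT}$ of vectors in $\R^A$. One may think of $\rho_\mu(a)$ as the time during which $\mu$ was prescribed and $a$ was played. We put
\[
\|\rho\|=\sum_{\mu,a}|\rho_\mu(a)|,\qquad U\rho=\sum_\mu g(\rho_\mu).
\]
For $L\in\cK$ and $H\subset\mathcal N$, let $\cR(L,H)$ be the cone of records such that $\rho_\mu\in\R_+Q_L(\mu)$ if $\mu\in\cT_K$ with $K\subset H$, and $\rho_\mu=0$ for all other $\mu$. In such a record only $L$ deviates and only subsets of $H$ are threatened. Write $\cR_L=\cR(L,L)$.

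\begin{Definition}
The family $\cT$ is \emph{legible} if its members are distinct and rich, and for all $L,J,J'\in\cK$ the map $U$ is injective on the linear span of $\cR(L,L\cup J)\cup\cR_J\cup\cR_{J'}$.
\end{Definition}

\begin{Lemma}\label{dense}
If the game is generic and $N\geq3\cdot4^knd$, then every family $\cT$ can be made legible by an arbitrarily small perturbation.
\end{Lemma}

\begin{proof}
We start with two observations.

First, $u$ is injective on every subspace of $\R^A$ of dimension at most $N$ that is spanned by rational vectors. Indeed, some real linear map $\R^A\to\R^N$ is injective on it. So a suitable minor is a nonzero polynomial in the numbers $u_i(a)$ with rational coefficients, and it does not vanish for a generic game.

Second, let $|H|\leq3k$, and call a list of at most $N$ lotteries \emph{$H$-free} if all their $H$-sections together are linearly independent. There are at most $Nm^{3k}$ such sections. Since $(2m)^k\leq N$ and $2^N\geq N^4$, we have
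\[
|A_{-H}|\geq2^{N-3k}\geq Nm^{3k}.
\]
So an $H$-free list of fewer than $N$ lotteries can be extended by a lottery whose sections are positive multiples of suitable point masses. Linear dependence is an algebraic condition, so the lotteries that extend the list form an open dense subset of $\cM$. In particular, $H$-free lists are open and dense, and so are rich lotteries. By (\ref{tensor}), the spaces $V_H(\mu)$ of an $H$-free list are linearly independent.

Fix $L,J,J'$ and put $H=L\cup J\cup J'$. The span in the definition is a product of spaces $E(\mu)\subset V_H(\mu)$, where $\mu$ runs over a subfamily $\cT'$. Each $E(\mu)$ is the sum of some of $V_L(\mu)$, $V_J(\mu)$, $V_{J'}(\mu)$, selected according to the group of $\mu$. We have
\[
\sum_{\mu\in\cT'}\dim E(\mu)\leq(4^k+2\cdot2^k)nd\leq N-3d ,
\]
and in particular $|\cT'|<N$. Call the family \emph{bad} if $u(q)=v$ for some $q\in\sum_{\mu\in\cT'}E(\mu)$ with $\sum_aq(a)=1$. The bad families form a semialgebraic set.

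We claim that this set has empty interior. Otherwise its interior contains a rational family with $\cT'$ being $H$-free. The corresponding vector $q$ has a nonzero component in some $E(\mu^0)$. Choose a rational lottery $\mu^1$ such that $\cT'\cup\{\mu^1\}$ is $H$-free, and so close to $\mu^0$ that the family stays bad when $\mu^0$ is replaced by $\mu^1$. This gives a vector $q'$ with $u(q')=v$ and with no component in $E(\mu^0)$. Thus $q\neq q'$. But both vectors lie in the rational space $E(\mu^1)\oplus\bigoplus_{\mu\in\cT'}E(\mu)$, of dimension at most $N$. This contradicts the first observation.

A semialgebraic set with empty interior is nowhere dense. So we can perturb $\cT$ to a rational family of distinct rich lotteries which, for every triple $L,J,J'$, is not bad and has an $H$-free $\cT'$. Let $\rho$ lie in the corresponding span, $U\rho=0$ and $q=\sum_\mu\rho_\mu$. Then $u(q)=(\sum_aq(a))\,v$. Since the family is not bad, $\sum_aq(a)=0$. Hence $u(q)=0$, so $q=0$ by the first observation, and $\rho=0$ by the second.
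\end{proof}

\section{Strategies that identify the deviators}

The following theorem is the main result of the paper.

\begin{Theorem}\label{main}
Let the game be generic and $N\geq3\cdot4^knd$. Let $v$ be $(k,n)$-enforceable with weights $(\lambda^L)$. Then there are $c>0$ and a memory profile $s$, which takes finitely many values and depends only on the direction of $x-v$, such that:
\begin{enumerate}
\item in every $\emptyset$-play, $\bar x_t\to v$ almost surely;
\item for every nonempty $L\in\cK$ and every $L$-play, almost surely
\[
\limsup_{t\to\infty}\Big(\lambda^L\cdot(\bar x_t-v)+c\,|\bar x_t-v|\Big)\leq0 .
\]
\end{enumerate}
In particular, $s$ $k$-sustains $v$.
\end{Theorem}

Thus no coalition in $\cK$ can make all its members better off, whether payoffs are lower limits or Banach limits. A coalition that moves the average away from $v$ suffers a weighted loss proportional to the displacement. This applies in particular to at most $k$ players who follow strategies designed for other targets, the situation studied for PD in \cite{pz}.

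\begin{proof}
\textbf{The lotteries.} By the Fenchel--Bunt theorem \cite{hul}, each point of the convex hull of a connected subset of $\R^N$ is a convex combination of at most $N$ points of that subset. Applying it to $u(\cM)$, we get a set $\cS$ of at most $N$ lotteries with $0\in\conv g(\cS)$. The space $T=\operatorname{span}g(\cS)$ has dimension less than $N$. In a generic game $u(A)$ lies in no affine hyperplane, so $g(\mu)\notin T$ for an open dense set of lotteries $\mu$.

Condition (\ref{threat}) survives small perturbations of the lotteries, because $\Xi_K$ is compact. By Lemma \ref{dense} we may therefore assume that the family $\cT=\bigcup_K\cT_K$ is legible and that $g(\mu)\notin T$ for all $\mu\in\cT$. In particular $\cT\cap\cS=\emptyset$.

\medskip
\textbf{The cones.} Choose $w\in\conv g(\cT_\emptyset)$ with all coordinates negative. Moving it slightly within this convex hull, we may assume that $w\notin T$. Put $B_\emptyset=\R_+w$. For $K\neq\emptyset$, let $\Xi_K'$ be a compact convex neighbourhood of $\Xi_K$ in $\R^N$ on which (\ref{threat}) still holds, and put
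\[
B_K=\{z\in\R^N:\ \xi\cdot z\leq0\mbox{ for all }\xi\in\Xi'_K\}.
\]
From now on $|\cdot|$ and distances in $\R^N$ refer to a scalar product $\langle\cdot,\cdot\rangle$ for which $w$ is orthogonal to $T$. There is $\gamma>0$ such that
\begin{equation}\label{loss}
\lambda^L\cdot z\leq-\gamma|z|\qquad\mbox{for }z\in B_K,\quad K\subset L\in\cK,\quad L\neq\emptyset .
\end{equation}

Let $\nu_K(Z)$ be the difference between $Z$ and its nearest point in $B_K$. The map $\nu_K$ is $1$-Lipschitz and is the gradient of $\frac12\dist(\cdot,B_K)^2$. We say that $\mu\in\cT_K$ \emph{answers} $Z$ if
\[
\langle\nu_K(Z),g(q)\rangle\leq0\qquad\mbox{for all }q\in Q_K(\mu).
\]
Every $Z$ is answered by some member of $\cT_K$. Indeed, the functional $\langle\nu_K(Z),\cdot\rangle$ is nonpositive on $B_K$. For $K=\emptyset$ we use $w\in\conv g(\cT_\emptyset)$. For $K\neq\emptyset$ the bipolar theorem shows that this functional is a nonnegative multiple of some $\xi\in\Xi'_K$, and we use (\ref{threat}).

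\medskip
\textbf{The evidence.} The letter $C$ will denote constants that depend only on the objects chosen so far. By legibility,
\begin{equation}\label{decode}
\|\rho\|\leq C|U\rho|\qquad\mbox{on the span of }\cR(L,L\cup J)\cup\cR_J\cup\cR_{J'},
\end{equation}
for all $L,J,J'\in\cK$. For $\rho\in\cR_J$ and $j\in J$, the \emph{evidence against $j$} is
\[
e^J_j(\rho)=\sum_{\mu\in\cT}\dist\big(\rho_\mu,V_{J\setminus\{j\}}(\mu)\big),
\]
with the $\ell^1$ distance in $\R^A$. The distance to an intersection of given subspaces is at most a constant times the sum of the distances to them. So Lemma \ref{erase} gives two estimates for $\rho\in\cR_J$. If $|H|\leq2k$ and $\tilde\rho$ is a record with $\tilde\rho_\mu\in V_H(\mu)$ for all $\mu$, then
\begin{equation}\label{E1}
e^J_j(\rho)\leq C\|\rho-\tilde\rho\|\qquad\mbox{for }j\in J\setminus H .
\end{equation}
If $K\subset J$, then
\begin{equation}\label{E2}
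\dist(\rho_\mu,V_K(\mu))\leq C\sum_{j\in J\setminus K}e^J_j(\rho)\qquad\mbox{for all }\mu\in\cT .
\end{equation}

\medskip
\textbf{The profile.} Choose $\eta>0$ small, then $\theta>0$ small compared with $\eta$, and then $\varepsilon>0$ small compared with $\theta$. The constants $C$ do not depend on these three numbers. Put
\[
\Lambda_J=U\cR_J,\qquad\Lambda=\bigcup_{J\in\cK}\Lambda_J,\qquad W=\{X:\ \dist(X,B_\emptyset)\leq\varepsilon|X|\}.
\]
These are closed cones, and $B_\emptyset\subset\Lambda_\emptyset\subset\Lambda_J$. Let $\rho^K$ be the record obtained from $\rho$ by replacing the components outside $\cT_K$ with zero. We declare the following lotteries permitted at $X\in\R^N$.
\begin{enumerate}[(P1)]
\item A lottery $\mu\in\cS$, if $X\in W$ and $\langle X,g(\mu)\rangle\leq0$.
\item A lottery $\mu\in\cT_\emptyset$ that answers $X$, if $\dist(X,B_\emptyset)\geq\varepsilon|X|$ and either $\dist(X,\Lambda_\emptyset)\leq\theta|X|$ or $\dist(X,\Lambda)\geq\theta|X|$.
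\item A lottery $\mu\in\cT_K$, if $\dist(X,\Lambda_\emptyset)\geq\theta|X|$ and there are $J\in\cK$ containing $K$ and $\rho\in\cR_J$ such that $|X-U\rho|\leq\theta|X|$, the lottery $\mu$ answers $U\rho^K$, and
\[
e^J_j(\rho)\geq\eta|X|\ \mbox{ for }j\in K,\qquad e^J_j(\rho)\leq\eta|X|\ \mbox{ for }j\in J\setminus K .
\]
\end{enumerate}
In (P3) the players reconstruct a record from the average and threaten those whom it incriminates.

Some lottery is permitted at every point. The set $O_\mu$ on which $\mu$ is permitted is a cone, and it is closed because the record in (P3) satisfies $\|\rho\|\leq C|X|$. Order $\cS\cup\cT$, and let $s(x)$ be the first lottery permitted at $x-v$.

By Lemma \ref{paths} it suffices to show that every $L$-path satisfies
\begin{equation}\label{goal}
\lambda^L\cdot X(1)\leq-\tfrac\gamma2|X(1)|\ \mbox{ if }L\neq\emptyset,\qquad X(1)=0\ \mbox{ if }L=\emptyset .
\end{equation}

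\medskip
\textbf{Step 1: only deviators are accused.} Let $X$ be an $L$-path, $L\in\cK$, and let $X(\tau_1)\notin W$. Since $X(0)=0\in W$, there is a last time $\tau_0<\tau_1$ with $X(\tau_0)\in W$. On $(\tau_0,\tau_1]$ we have $X\neq0$, and no member of $\cS$ is permitted. For $\tau_0\leq\sigma\leq\tau\leq\tau_1$, the record $r(\sigma,\tau)=(r_\mu(\tau)-r_\mu(\sigma))_{\mu\in\cT}$ satisfies
\[
X(\tau)=X(\sigma)+Ur(\sigma,\tau),\qquad\|r(\sigma,\tau)\|=\tau-\sigma .
\]

Suppose that $|X(\sigma)-U\rho|\leq\delta|X(\sigma)|$ with $\rho\in\cR_J$ and $\delta\leq\theta$, and that $r=r(\sigma,\tau)$ lies in $\cR(L,L\cup J)$. Both records are nonnegative, so (\ref{decode}) gives
\[
|X(\sigma)|\leq C\|\rho\|\leq C\|\rho+r\|\leq C|U(\rho+r)| .
\]
Since $X(\tau)-U(\rho+r)=X(\sigma)-U\rho$ and $\theta$ is small, we obtain
\begin{equation}\label{track}
|X(\tau)-U(\rho+r)|\leq C\delta|X(\tau)| .
\end{equation}

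Say that a nonempty coalition $K$ is \emph{accused} at $\tau$ if a member of $\cT_K$ is permitted at $X(\tau)$. This can happen only through (P3), and it happens on a closed set of times.

\smallskip
\emph{Claim. Let $\sigma\in[\tau_0,\tau_1]$, $X(\sigma)\neq0$ and $\dist(X(\sigma),\Lambda_J)\leq\theta|X(\sigma)|$. If $K$ is accused at $\tau\in[\sigma,\tau_1]$, then $K\subset L\cup J$. If moreover $K\not\subset L$, then $|X(\tau)|\leq C|X(\sigma)|/\eta$.}

\smallskip
Choose $\rho\in\cR_J$ with $|X(\sigma)-U\rho|\leq\theta|X(\sigma)|$. Let $K$ be accused at $\tau$ on the basis of a record $\rho'\in\cR_{J'}$, and assume for the moment that $r=r(\sigma,\tau)\in\cR(L,L\cup J)$. By (\ref{track}) and (\ref{decode}),
\begin{equation}\label{close}
\|\rho'-\rho-r\|\leq C\theta|X(\tau)| .
\end{equation}
By (\ref{E1}) with $H=L\cup J$, every $j\in J'\setminus(L\cup J)$ has $e^{J'}_j(\rho')\leq C\theta|X(\tau)|<\eta|X(\tau)|$. Hence $K\subset L\cup J$.

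Our assumption on $r$ would hold at the first time in $[\sigma,\tau_1]$ at which a coalition not contained in $L\cup J$ is accused. So there is no such time, and the assumption holds for every $\tau$. Finally, if $j\in K\setminus L$, then (\ref{E1}) with $H=L$ and (\ref{close}) give
\[
\eta|X(\tau)|\leq e^{J'}_j(\rho')\leq C\|\rho'-r\|\leq C\theta|X(\tau)|+C|X(\sigma)| .
\]
This proves the claim.

Let $F$ be the set of times in $(\tau_0,\tau_1]$ at which some $K\not\subset L$ is accused. We show that $F=\emptyset$. There are three cases.
\begin{itemize}
\item If $X(\tau_0)\neq0$, apply the claim with $\sigma=\tau_0$ and $J=\emptyset$.
\item If $X(\tau_0)=0$ and $F$ does not accumulate at $\tau_0$, then $X(\sigma)=Ur(\tau_0,\sigma)\in\Lambda_L$ for $\sigma$ slightly greater than $\tau_0$. Apply the claim with $J=L$.
\item If $X(\tau_0)=0$ and $F$ accumulates at $\tau_0$, fix $\tau\in F$. By (P3) the claim applies, with a suitable $J$, at every $\sigma\in F$ with $\sigma<\tau$. Letting $\sigma\to\tau_0$ we get $X(\tau)=0$, which is impossible.
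\end{itemize}

Choose $\rho^0\in\cR_\emptyset$ such that $U\rho^0$ is the point of $B_\emptyset$ nearest to $X(\tau_0)$. Since $F=\emptyset$, the record $\rho(\tau)=\rho^0+r(\tau_0,\tau)$ lies in $\cR_L$. By (\ref{track}) with $J=\emptyset$ and $\delta=\varepsilon$,
\begin{equation}\label{own}
\dist(X(\tau),\Lambda_L)\leq|X(\tau)-U\rho(\tau)|\leq C\varepsilon|X(\tau)|<\theta|X(\tau)|\qquad\mbox{on }(\tau_0,\tau_1].
\end{equation}

\medskip
\textbf{Step 2: the deviators lose.} Let $L\neq\emptyset$. If $X(1)\in W$, then (\ref{goal}) follows from (\ref{loss}). Otherwise apply Step 1 with $\tau_1=1$ and put $M=\|\rho(1)\|$. The function $\|\rho(\tau)\|$ is increasing, so (\ref{own}) and (\ref{decode}) give
\[
|X(\tau)|\leq CM\ \mbox{ on }[\tau_0,1],\qquad1-\tau_0\leq M\leq C|X(1)| .
\]
For $K\subset L$ put
\[
Y_K(\tau)=U\rho^K(\tau),\qquad Z_K(\tau)=U\Pi_K\rho^K(\tau),
\]
where the maps $\Pi_K$ of Lemma \ref{erase}, with $H=L$, act on each component. We have $Y_K(\tau_0)=Z_K(\tau_0)\in B_K$.

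Suppose that $\mu\in\cT_K$ is permitted at $X(\tau)$ for some $\tau>\tau_0$. If this is by (P3), let $\rho'$ be the record appearing there. If it is by (P2), then (\ref{own}) excludes the second alternative, and we choose $\rho'\in\cR_\emptyset$ with $|X(\tau)-U\rho'|\leq\theta|X(\tau)|$. In both cases $\|\rho'-\rho(\tau)\|\leq C\theta M$ by (\ref{decode}) and (\ref{own}), and $\mu$ answers a point within $C\theta M$ of $Y_K(\tau)$. By (\ref{E2}), each component of $\rho'$, and hence of $\rho(\tau)$, is within $C\eta M$ of the corresponding space $V_K$, on which $\Pi_K$ is the identity. Therefore
\begin{equation}\label{YZ}
|Y_K(\tau)-Z_K(\tau)|\leq C\eta M ,
\end{equation}
and $\mu$ answers a point within $C\eta M$ of $Z_K(\tau)$. Both $Y_K$ and $Z_K$ are constant while no member of $\cT_K$ is permitted, so (\ref{YZ}) also holds at $\tau=1$.

Almost everywhere $\dot Z_K=\sum_{\mu\in\cT_K}\alpha_\mu\,g(\Pi_Kq_\mu)$, and $\Pi_Kq_\mu\in Q_K(\mu)$. As $\nu_K$ is $1$-Lipschitz,
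\[
\frac{d}{d\tau}\,\tfrac12\dist(Z_K,B_K)^2=\langle\nu_K(Z_K),\dot Z_K\rangle\leq C\eta M .
\]
Integrating over an interval of length at most $M$, we get $\dist(Z_K(1),B_K)\leq C\sqrt\eta\,M$. Now $U\rho(1)=\sum_{K\subset L}Y_K(1)$. By (\ref{own}) and (\ref{YZ}), there are points $b_K\in B_K$ with
\[
\Big|X(1)-\sum_{K\subset L}b_K\Big|\leq C\sqrt\eta\,|X(1)| .
\]
By (\ref{loss}), $\lambda^L\cdot X(1)\leq(-\gamma+C\sqrt\eta)\,|X(1)|$. This gives (\ref{goal}) for small $\eta$.

\medskip
\textbf{Step 3: convergence.} Let $L=\emptyset$. Whenever $X(\tau)\neq0$ we have $\dist(X(\tau),\Lambda_\emptyset)<\theta|X(\tau)|$. This is clear if $X(\tau)\in W$, and otherwise it follows from (\ref{own}) with $\tau_1=\tau$. So only (P1) and (P2) apply at such times.

Under both rules $\langle\nu_\emptyset(X),g(\mu)\rangle\leq0$. For (P2) this is the definition of an answer. For (P1) it holds because $\nu_\emptyset(X)-X$ is a multiple of $w$, which is orthogonal to $g(\cS)$. Hence $\dist(X,B_\emptyset)^2$ does not increase, and $X$ stays in $B_\emptyset$. At nonzero points of $B_\emptyset$ only (P1) applies, so $|X|^2$ does not increase either. Thus $X\equiv0$.
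\end{proof}

Genericity was used only to obtain a legible family with $w\notin T$. The conclusion therefore holds in any game in which lotteries satisfying (\ref{threat}) and these finitely many conditions of linear independence can be found.

For $k=1$ we obtain a folk theorem.

\begin{Corollary}\label{folk}
Let the game be generic. Let $v\in\Sg$ be strictly individually rational and strictly dominate some $y\in\Sg$. Assume one of the following:
\begin{enumerate}[(a)]
\item the model is correlated and $N\geq12m^2$;
\item the model is independent, $y$ is the payoff of a mixed profile, and $N\geq12m$;
\item the model is independent, all payoffs lie in $[0,1]$, $v_i-y_i\geq\delta>0$ for all $i$, and $N\geq12m\,\delta^{-2}\ln N$.
\end{enumerate}
Then there are a memory profile and $c>0$ such that, almost surely, $\bar x_t\to v$ in every $\emptyset$-play and $\limsup(\bar x^i_t+c|\bar x_t-v|)\leq v_i$ in every $\{i\}$-play.
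\end{Corollary}

\begin{proof}
Let $\cT_{\{i\}}$ consist of one lottery punishing $i$. In cases (a) and (b), let $\cT_\emptyset$ consist of one lottery with payoff $y$, and apply Theorem \ref{main} with $n=1$.

In case (c) we use the sampling argument of \cite{ly}. Draw $n=\lfloor\delta^{-2}\ln N\rfloor$ pure profiles independently from a distribution with payoff $y$. By Hoeffding's inequality, the probability that their mean payoff is not strictly dominated by $v$ is at most $Ne^{-2n\delta^2}<1$. So $\cT_\emptyset$ can be made of at most $n$ pure profiles, and Theorem \ref{main} applies.
\end{proof}

For coalitions in the correlated model, the necessary condition (\ref{weak}) becomes sufficient as soon as it holds with a fixed margin and there are enough players.

\begin{Corollary}\label{margin}
For all $m$, $k$ and $\delta>0$ there is $N_0$ with the following property. Consider the correlated model of a generic game with $N\geq N_0$ players and payoffs in $[0,1]$. If, for $v\in\Sg$ and some weights, the left side of (\ref{weak}) is at most $-\delta$ for all $K$ and $\xi$, then the conclusion of Theorem \ref{main} holds.
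\end{Corollary}

\begin{proof}
It suffices to show that $v$ is $(k,n)$-enforceable with $n$ depending only on $m$, $k$ and $\delta$. Fix $K$. For $p\in\Delta(A_K)$ and $\pi\in\Delta(A_{-K})$ put $f(\xi,p,\pi)=\xi\cdot(u(p\otimes\pi)-v)$. This function is $1$-Lipschitz in $p$ and in $\pi$ for the $\ell^1$ norm.

By the assumption and the minimax theorem, for every $p$ there is $\pi(p)$ with $f(\xi,p,\pi(p))\leq-\delta$ for all $\xi\in\Xi_K$. Let $D$ be the convex hull of the points $\pi(p)$, where $p$ runs over a finite $\delta/3$-net of $\Delta(A_K)$. By the minimax theorem again, for every $\xi\in\Xi_K$ some $\pi\in D$ has $f(\xi,p,\pi)\leq-2\delta/3$ for all $p$. So (\ref{threat}) holds for the lotteries $p_0\otimes\pi$, where $p_0$ is fixed and $\pi$ runs over a $\delta/3$-net of $D$. The sizes of both nets can be bounded in terms of $m^k$ and $\delta$.
\end{proof}

\section{Payoffs that memory strategies cannot sustain}\label{negative}

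The first result of this section shows that enforceability cannot be replaced in Theorem \ref{main} by membership of the $\beta$-core, however many players there are.

\begin{Theorem}\label{pairs}
For all $N\geq3$ and $m\geq2$ there is a nonempty open set of games with $m$ actions per player, each of which has a payoff in the strict $\beta$-core that no memory profile $2$-sustains. This holds in both models.
\end{Theorem}

\begin{proof}
Let $A_i=\{0,\dots,m-1\}$, $a^*=(0,1,\dots,1)$ and $u^0(a^*)=0$. At every other profile all players get $-1$, except that for $a_1\neq0$
\[
(u^0_1(a),u^0_2(a))=\left\{\begin{array}{ll}
(3,-1)&\mbox{if }a_3=0,\\
(-1,3)&\mbox{if }a_3\neq0,\ a_2=0,\\
(3,3)&\mbox{if }a_3\neq0,\ a_2\neq0.
\end{array}\right.
\]
Let all entries of $u$ differ from those of $u^0$ by less than $1/4$, and put $v=u(a^*)$.

The payoff $v$ is Pareto optimal, because $a^*$ is the only best profile for player 3. A proper coalition containing a player $i\geq3$ is punished by any pure profile that differs from $a^*$ outside it. The coalition $\{1\}$ is punished by $a_2=0$, $a_3=1$. The coalitions $\{2\}$ and $\{1,2\}$ are punished by $a_3=0$. So $v$ lies in the strict $\beta$-core.

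Let $s$ be a memory profile. Let $F(x)\subset\Delta(A)$ be the convex hull of all $\mu$ such that $(x,\mu)$ lies in the closure of the graph of $s$. For $e\in[0,1]$ consider the following deviation: player 1 always plays $1$, and player 2 plays $1$ with probability $e$ and obeys otherwise. Let $f(e,\mu)$ be the resulting expected payoff when the prescribed profile has law $\mu$. The map $f$ is continuous, and affine in $\mu$. Put $p(\mu)=\mu(a_3\neq0)$. Let $E(\mu)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $p(\mu)$ is less than, equal to or greater than $1/2$.

By Kakutani's theorem, the correspondence
\[
(x,\mu,e)\mapsto\{f(e,\mu)\}\times F(x)\times E(\mu)
\]
on $\Sg\times\Delta(A)\times[0,1]$ has a fixed point $(x,\mu,e)$. The distribution $\mu$ is a finite convex combination of limits of values of $s$ at points tending to $x$. Hence there is a deterministic sequence $\hat x_t\to x$ such that the arithmetic means of $s(\hat x_t)$ tend to $\mu$. Use these readings and the deviation with parameter $e$. By (\ref{lln}), $\bar x_t\to f(e,\mu)=x$ almost surely, so the reading errors do vanish.

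We compute the payoffs for $u^0$, writing $p=p(\mu)$.
\begin{itemize}
\item If $p<1/2$, then $e=0$. This is a $\{1\}$-play, and player 1 gets at least $3-4p>1$.
\item If $p=1/2$, then player 1 gets at least $1$ and player 2 gets $1$.
\item If $p>1/2$, then $e=1$. Player 1 gets $3$ and player 2 gets $4p-1>1$.
\end{itemize}
In each case every member $i$ of the deviating coalition has $x_i>3/4>v_i$.
\end{proof}

The next result shows that the coalitions in Theorem \ref{main} cannot be more than logarithmic in size. For regular profiles it needs no reading errors. Call $s$ \emph{quasi-continuous} if the preimage of every open set is contained in the closure of its interior. This covers continuous profiles, and piecewise constant profiles whose cells lie in the closures of their interiors.

\begin{Theorem}\label{size}
Let $2\leq k\leq N-2$ and $(m-1)(m^{k-1}-1)\geq N+1$; the latter holds if $m^k\geq4N+4$. In both models there is a nonempty open set of games with $m$ actions per player, each of which has a payoff that lies in the strict $\beta$-core, is $(k,1)$-enforceable, and is $k$-sustained by no memory profile. For a quasi-continuous profile the failure occurs in an exact play.
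\end{Theorem}

\begin{proof}
Let $A_i=\{0,\dots,m-1\}$, $I=\{4,\dots,k+2\}$, $L_1=I\cup\{1\}$ and $L_2=I\cup\{2\}$. Choose points $\zeta^0,\dots,\zeta^N\in\R^N$ whose convex hull contains $[-10,10]^N$. Let $z_i=-1$ for $i\neq3$, and choose $z_3\leq-1$ so that $z_3+\zeta^l_3\leq-1$ for all $l$. For $p\in[0,1]$ define $y(p)\in\R^N$ by
\[
y_1(p)=3-4p,\qquad y_2(p)=4p-1,\qquad y_i(p)=1\ \ (i\in I),\qquad y_i(p)=z_i\ \mbox{ otherwise}.
\]
By the assumption there is a map $l$ from the pairs $(a_I,a_2)$ with $a_I\neq0$ and $a_2\neq0$ onto $\{0,\dots,N\}$. Let $a^*$ equal $0$ on $L_1$ and $1$ elsewhere. Put
\[
u^0(a)=\left\{\begin{array}{ll}
0&\mbox{if }a=a^*,\\
y(0)&\mbox{if }a_I=0,\ a_1\neq0,\ a_3=0,\\
y(1)&\mbox{if }a_I=0,\ a_1\neq0,\ a_3\neq0,\\
z+\zeta^{l(a_I,a_2)}&\mbox{if }a_I\neq0,\ a_2\neq0,\ a_3\neq0,\\
z&\mbox{otherwise.}
\end{array}\right.
\]
Let all entries of $u$ differ from those of $u^0$ by less than $1/4$, and put $v=u(a^*)$.

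Under $u^0$ player 3 gets at most $-1$ except at $a^*$, so $v$ is Pareto optimal. Against a proper coalition $K$ we use the following pure profiles, each of which prevents $a^*$. The payoffs listed are those of $u^0$.
\begin{enumerate}[(i)]
\item If $3\in K$, take any profile differing from $a^*$ outside $K$.
\item If $3\notin K$ and $L_1\not\subset K$, take $a_1=a_3=0$ and $a_i=1$ for $i\in I$. The payoff is $z$ whatever $K$ does.
\item If $2,3\notin K$ and $L_1\subset K$, take $a_2=0$, $a_3=1$. Player 1 gets $-1$.
\item If $3\notin K$ and $L_1\cup\{2\}\subset K$, take $a_3=0$. Player 2 gets $-1$.
\end{enumerate}
So $v$ lies in the strict $\beta$-core. The same profiles show that $v$ is $(k,1)$-enforceable. Indeed, concentrate $\lambda^L$ on player 3 if $3\in L$ and on player 1 if $L=L_1$, and note that every $K\in\cK$ with $3\notin K$ and $K\neq L_1$ falls under (ii).

Let $s$ be a memory profile, and let $p(x)$ be the probability of $a_3\neq0$ under $s(x)$. Let $B$ be the open $1/4$-neighbourhood of the segment $y([1/2,1])$ in the maximum norm. Then $B\subset z+[-\frac{17}4,\frac{17}4]^N\subset\Sg$, and at every point of $B$ the members of $L_2$ get more than $3/4$. If $p(x)>1/2$, then $P_{L_2}(s(x))$ computed for $u^0$ contains $z+[-5,5]^N$. Comparing support functions, we see that for $u$ it contains $z+[-\frac{19}4,\frac{19}4]^N$, and hence $B$.

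Suppose first that $p(x)>1/2$ for some $x\in B$. Take $\hat x_t=x$, and let $L_2$ produce the expected payoff $x$ at every stage. Then $\bar x_t\to x$, and all members of $L_2$ gain. If $s$ is quasi-continuous, we can choose $x$ as the centre of an open ball in $B$ on which $p>1/2$. Start an exact play from $x$, and let $L_2$ produce the expected payoff $x$ as long as $\bar x_t$ is in the ball. Up to the exit time, $t(\bar x_t-x)$ is a martingale with bounded increments. By Azuma's inequality the probability of ever leaving the ball is at most $\sum_{t>t_0}Ce^{-t/C}$, which is less than $1$ for large $t_0$. So all members of $L_2$ gain with positive probability.

Suppose now that $p\leq1/2$ on $B$. Consider an exact play in which $L_1$ always plays $a_I=0$, $a_1=1$. Let $\varphi_t$ be the frequency of the stages with $a_3\neq0$. For large $t$ the point $\bar x_t$ is at distance less than $1/4$ from $y(\varphi_t)$. So if $\varphi_t\geq1/2$, then at the next stage $a_3\neq0$ has probability at most $1/2$. Counting from the last time at which the frequency was below $1/2$ (or from a fixed large time, if that is later), and using the law of large numbers for martingales, we get $\limsup\varphi_t\leq1/2$ almost surely. Hence $\liminf\bar x^i_t\geq3/4>v_i$ for all $i\in L_1$.
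\end{proof}

Finally, some lower bound on $N$ is needed in Corollary \ref{folk}(b).

\begin{Proposition}\label{three}
In the independent model there is a nonempty open set of $2\times4\times2$ games, each of which has a feasible, strictly individually rational payoff that strictly dominates the payoff of a pure profile and is $1$-sustained by no memory profile.
\end{Proposition}

\begin{proof}
Let $y^1,\dots,y^4$ be the points $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$. Their convex hull contains the Euclidean ball of radius $1/\sqrt3$ about $0$. Put $z=(-1,-1,-1)$, $v=0.9\,z$, and for $l=1,\dots,4$
\[
u^0(0,l,0)=y^l,\qquad u^0(1,l,0)=2y^l,\qquad u^0(0,l,1)=0,\qquad u^0(1,l,1)=z .
\]
The point $v$ is interior to $\Sg$ and strictly dominates $z$. Player 1 is held to $-1$ by $(a_2,a_3)=(3,0)$, player 2 by $(a_1,a_3)=(1,1)$, and player 3 by $(a_1,a_2)=(1,2)$. So $v$ has the required properties for all $u$ near $u^0$.

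Let $u(a_1,l,p)$ be the expected payoff when player 3 plays $1$ with probability $p$. Put $Y_p=\conv\{u(0,l,p):l=1,\dots,4\}$ and $Y=Y_{1/5}$. For $u$ near $u^0$, every point of $Y$ strictly dominates $v$, and $Y_p$ contains all the points $u(0,l,1)$ whenever $p\leq1/5$. It follows that $Y\subset Y_p$ for $p\leq1/5$ and $Y_p\subset Y$ for $p\geq1/5$.

Let $p\leq1/5$, let $\xi$ be a unit vector, and let $l$ maximise $\xi\cdot u(0,l,p)$. Then
\[
\xi\cdot\big(u(1,l,p)-u(0,l,p)\big)\geq\frac{1-p}{\sqrt3}-p\sqrt3-O(\|u-u^0\|)>0 .
\]
Comparing support functions, we see that against any mixed action of player 1, player 2 can produce every expected payoff in $Y_p\supset Y$.

Let $s$ be a memory profile, and let $p(x)$ be the probability of $a_3=1$ under $s(x)$. If $p(x)\leq1/5$ at some $x\in Y$, take $\hat x_t=x$. Player 2 can make $\bar x_t\to x$, and he gains. Otherwise let $\hat x_t$ be the point of $Y$ nearest to $\bar x_t$, and let player 1 always play $0$. Then $u(p_t)\in Y$ for all $t$, so $\dist(\bar x_t,Y)\to0$ by (\ref{lln}). The reading errors vanish, and player 1 gains.
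\end{proof}

We do not know whether the number of players in Corollary \ref{folk} has to grow with $m$, or whether Theorem \ref{pairs} remains true for all $N$ and $m$ when only exact plays are allowed.

\end{document}
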